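\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Remark}[Proposition]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\bigskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\Loss}{Loss}

\title{How much variance does entropic regularization add to a barycenter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Entropic regularization is known to blur Wasserstein barycenters. We study how far a regularization of strength $\eps$ can change their variance in $\R^d$. The gain is at most $d\eps$, and for Gaussian inputs it is at least $d\eps/2$. For other inputs the variance can decrease. Over inputs of variance at most one, the largest loss is of order $\eps$ if $d=1$ and is asymptotic to $\frac d2\,\eps\log(1/\eps)$ if $d\geq 2$.
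\end{abstract}

\section{Introduction.}

The Wasserstein barycenter of probabilities $P_1,\ldots,P_k$ on $\R^d$, introduced in \cite{AC}, is a standard way of averaging distributions. It minimizes $\sum_i\lambda_i\W_2^2(P_i,Q)$ over $Q$, for positive weights $\lambda_i$ with sum one. Following \cite{CD}, it is often computed after replacing the transportation cost by
\begin{equation}\label{cost}
\W_{2,\eps}^2(P,Q)=\min_{X\sim P,\ Y\sim Q}\big\{E\|X-Y\|^2-\eps\,h(X,Y)\big\},
\end{equation}
where $h$ is the differential entropy. The resulting regularized barycenter $\bar P_\eps$ is a biased version of an unregularized one, $\bar P_0$. Its convergence as $\eps\to0$ is studied in \cite{CDPS}.

\medskip
Del Barrio and Loubes \cite{dBL} give a statistical description of this bias. They show that the minimizer of $\W_{2,\eps}^2(P,\cdot)$ is $P*N(0,\frac\eps2I_d)$, and they describe the regularized barycenter of Gaussian laws by a matrix equation. They interpret the regularization as a Gaussian smoothing, which increases the variance by an amount governed by $\eps$. We ask what this amount is for general inputs, and whether it is always positive. By the variance of a probability we mean the trace of its covariance matrix, and we write $v(\eps)$ for the variance of $\bar P_\eps$. A single input gives $v(\eps)=v(0)+d\eps/2$. To measure the departures from this rule we set
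$$\Gain_d(\eps)=\sup\,\big(v(\eps)-v(0)\big),\qquad \Loss_d(\eps)=\sup\,\big(v(0)-v(\eps)\big),$$
with suprema over all finite weighted families of probabilities on $\R^d$ of variance at most one.

\medskip
The evidence for added variance comes mostly from Gaussian examples. Janati, Cuturi and Gramfort \cite{JCG} show, for univariate Gaussians, that \eqref{cost} blurs the barycenter, while entropy relative to the product of the marginals shrinks it. Multivariate Gaussians are also treated in \cite{MGM}. Chizat \cite{Chizat} places both regularizations in a two-parameter family, and classifies \eqref{cost} as blurring. Upper bounds on moments are given in \cite{CEK} for a different problem, in which the entropy of the barycenter itself is penalized. We are not aware of an earlier example in which \eqref{cost} reduces the variance.

\medskip
Our question turns out to concern the transportation part of the regularized cost, without the entropy term. For two fixed marginals of finite entropy, Malamut and Sylvestre \cite{MS} show under a moment condition that this part exceeds $\W_2^2$ by an amount of order $\eps$. For compactly supported marginals with finite Fisher information they obtain $d\eps/2+o(\eps)$. Terms of order $\eps\log(1/\eps)$ are familiar in estimates of the full regularized cost \cite{GCBCP,CPT}, where they come from the entropy. We will see that for barycenters, in the worst case, the whole logarithmic term passes to the transportation part, unless $d=1$.

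\medskip
The results of the paper are these.
\begin{itemize}
\item Regularization adds at most $d\eps$, twice the variance of the Gaussian kernel, and $\Gain_d(\eps)\sim d\eps$. For Gaussian inputs the variance increases with $\eps$ at a rate between $d/2$ and $d$ (Theorems \ref{bounds} and \ref{gaussian}).
\item Regularization can remove variance, already for two inputs on the line. For small $\eps$ we have $\eps/20\leq\Loss_1(\eps)\leq(1+\log2)\eps$ (Theorem \ref{line}). We do not determine the best constant.
\item If $d\geq5$, two equally weighted inputs can produce a loss of order $\eps\log(1/\eps)$ (Theorem \ref{two}).
\item Our main result is that, for every $d\geq2$,
$$\Loss_d(\eps)\sim\frac{d\eps}{2}\log\frac1\eps\qquad\text{as }\eps\to0$$
(Theorem \ref{main}). So for small $\eps$ the variance that regularization can remove is larger, by an unbounded factor, than the variance it can add.
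\end{itemize}

\section{Variance of regularized barycenters.}

All probabilities below have finite second moments. For a pair $(X,Y)$ with law $\gamma$ and first marginal $P$ we put
\begin{equation}\label{J}
J_\eps[\gamma]=E\|X-Y\|^2-\eps\,h(Y|X)=\eps K(\gamma|R_P)-\tfrac{d\eps}2\log(\pi\eps).
\end{equation}
Here $K$ is the Kullback--Leibler divergence and $R_P$ is the law of $(X,X+Z_\eps)$, where $Z_\eps$ always denotes an independent $N(0,\frac\eps2I_d)$ vector. If $P$ has finite entropy, $J_\eps$ differs from the criterion in \eqref{cost} by the constant $\eps h(P)$. It therefore leads to the same barycenters, and it also makes sense for discrete inputs. We let $J_0[\gamma]=E\|X-Y\|^2$ and
$$V_\eps(Q)=\sum_{i=1}^k\lambda_i\min_{\gamma\in\Pi(P_i,Q)}J_\eps[\gamma],\qquad F(\eps)=\min_QV_\eps(Q),$$
where $\Pi(P,Q)$ is the set of couplings of $P$ and $Q$.

A \emph{plan} is a family of couplings $\gamma_i\in\Pi(P_i,Q)$ with a common second marginal. We represent it by a vector $(X_1,\ldots,X_k,Y)$ in which the $X_i$ are conditionally independent given $Y$. The divergence $K$ is jointly lower semicontinuous, and in its first argument it is strictly convex with compact sublevel sets \cite[Lemma 1.4.3]{DE}. Also, $K(\gamma|R_P)<\infty$ forces $\gamma$ to have finite second moments. Hence for $\eps>0$ there is a unique optimal plan, and $\bar P_\eps$ is the law of its component $Y$. For $\eps=0$ we fix any optimal plan; one exists by \cite{AC}. At the optimal plan we write
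$$C(\eps)=\sum_i\lambda_iE\|X_i-Y\|^2,\qquad S(\eps)=\sum_i\lambda_ih(Y|X_i),$$
so that $F(0)=C(0)$ and $F(\eps)=C(\eps)-\eps S(\eps)$ for $\eps>0$.

Translating the inputs only translates the barycenter. Dilating them by $a$, and multiplying $\eps$ by $a^2$, dilates the barycenter by $a$. We will often use this to take $\eps=2$.

\begin{Proposition}\label{basic}
Let $M$ be the variance of the mixture $\sum_i\lambda_iP_i$. Then $v(\eps)=M+d\eps-C(\eps)$ for all $\eps\geq0$. In particular all unregularized barycenters have the same variance, and
\begin{equation}\label{identity}
v(0)-v(\eps)=C(\eps)-C(0)-d\eps.
\end{equation}
For $0<\eps'<\eps$,
\begin{equation}\label{chord}
C(0)\leq C(\eps')\leq\frac{\eps F(\eps')-\eps'F(\eps)}{\eps-\eps'}\leq C(\eps).
\end{equation}
For fixed weights and fixed $\eps\geq0$, $v(\eps)$ is a $\W_2$-continuous function of the inputs.
\end{Proposition}

\begin{proof}
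Choose the origin so that $\sum_i\lambda_iEX_i=0$, and let $\Gamma=\sum_i\lambda_iE(X_i\cdot Y)$ at the optimal plan. If $Y$ is replaced by $aY+b$ with $a>0$, the criterion becomes, up to an additive constant,
$$E\|aY+b\|^2-2a\Gamma-d\eps\log a.$$
Stationarity at $(a,b)=(1,0)$ gives $EY=0$ and $2v(\eps)-2\Gamma=d\eps$. Since $C(\eps)=M+v(\eps)-2\Gamma$, the first claim follows.

The first inequality in \eqref{chord} holds by the definition of $C(0)$. The other two are rearrangements of $F(\eps)\leq C(\eps')-\eps S(\eps')$ and $F(\eps')\leq C(\eps)-\eps'S(\eps)$.

Finally, let $P_i^n\to P_i$ in $\W_2$. For $\eps=0$ the triangle inequality gives $C_n(0)\to C(0)$, which is enough. For $\eps>0$, attach to the optimal plan variables $X_i^n\sim P_i^n$, optimally coupled with $X_i$ and conditionally independent of $Y$ given $X_i$. Then $h(Y|X_i^n)\geq h(Y|X_i)$, so $\limsup F_n(\eps)\leq F(\eps)$. The optimal plans for $(P_i^n)$ have bounded second moments, by the first part of the proof. By \eqref{J} and lower semicontinuity their only weak limit point is the optimal plan for $(P_i)$. Thus $\liminf v_n(\eps)\geq v(\eps)$ and $\liminf C_n(\eps)\geq C(\eps)$. The sum $v_n(\eps)+C_n(\eps)=M_n+d\eps$ tends to $v(\eps)+C(\eps)$, so both terms converge.
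\end{proof}

\begin{Remark}\rm
By continuity, $\Gain_d$ and $\Loss_d$ do not change if the inputs are required to be finite mixtures of nondegenerate Gaussians. Our discrete examples thus yield examples with smooth positive densities, for which \eqref{cost} is finite.
\end{Remark}

We also need the usual dual description of optimal plans (see, e.g., \cite[Section 2.3]{Chizat} for compact domains). We include the short proof of the version we use.

\begin{Proposition}\label{dual}
(i) A plan is optimal if, for each $i$, the conditional density of $Y$ given $X_i=x$ is $\exp\big((f_i(x)+g_i(y)-\|x-y\|^2)/\eps\big)$, where $f_i,g_i$ grow at most quadratically and $\sum_i\lambda_ig_i=0$.

(ii) Let $\eps=2$. Given positive functions $\alpha_i$ on finite subsets of $\R^d$, set $\psi_i(y)=\log\sum_x\alpha_i(x)e^{x\cdot y}$ and $\bar\psi=\sum_i\lambda_i\psi_i$. Define the density $q$ of $Y$ and the conditional laws of the $X_i$ by
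\begin{equation}\label{form}
q(y)\propto e^{\bar\psi(y)-\|y\|^2/2},\qquad \Pr(X_i=x\,|\,Y=y)=\alpha_i(x)e^{x\cdot y-\psi_i(y)}.
\end{equation}
This plan is optimal when the inputs are the laws of the $X_i$. Every family of finitely supported inputs arises in this way.
\end{Proposition}

\begin{proof}
In (i), any other plan $(\gamma_i')$ satisfies
$$\sum_i\lambda_iJ_\eps[\gamma_i']=\sum_i\lambda_i\int f_i\dd P_i+\eps\sum_i\lambda_iK(\gamma_i'|\gamma_i),$$
which proves optimality. The plan \eqref{form} is of this type, with $g_i=2(\bar\psi-\psi_i)$. Given finitely supported inputs, consider
$$\sum_i\lambda_i\int\log\alpha_i\dd P_i-\log\int e^{\bar\psi(y)-\|y\|^2/2}\dd y.$$
This expression is unchanged when an $\alpha_i$ is multiplied by a constant, so we may take $\sum_x\alpha_i(x)=1$. The last integral is then bounded away from zero, and the expression tends to $-\infty$ when some $\alpha_i(x)$ tends to zero. It therefore has a maximizer. The stationarity equations say that $X_i\sim P_i$ under \eqref{form}.
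\end{proof}

We can now bound the change in variance for arbitrary inputs. The last claim of the next result says that, in a weighted average over the parameter, at least the variance of the Gaussian kernel is always added.

\begin{Theorem}\label{bounds}
The function $v(\eps)-d\eps$ is nonincreasing on $[0,\infty)$, and for every $\eps>0$
\begin{equation}\label{range}
\frac{d\eps}2-\frac{d\eps}2\log\Big(1+\frac{2v(0)}{d\eps}\Big)\leq v(\eps)-v(0)\leq d\eps.
\end{equation}
Moreover, $\int_\eps^\infty\big(v(s)-v(0)-\frac d2s\big)s^{-2}\dd s\geq0$.
\end{Theorem}

\begin{proof}
Monotonicity and the upper bound follow from \eqref{identity} and \eqref{chord}. Take an optimal unregularized plan and replace $Y$ by $Y+Z_\eps$. This adds $d\eps/2$ to the transportation cost, and $h(Y+Z_\eps|X_i)\geq\frac d2\log(\pi e\eps)$. Hence
\begin{equation}\label{noise}
F(\eps)\leq C(0)-\tfrac{d\eps}2\log(\pi\eps).
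\end{equation}
On the other hand $S(\eps)\leq h(\bar P_\eps)\leq\frac d2\log(2\pi e\,v(\eps)/d)$. With \eqref{identity} these give
$$v(\eps)-v(0)\geq\frac{d\eps}2-\frac{d\eps}2\log\frac{2v(\eps)}{d\eps}.$$
This implies the lower bound in \eqref{range} if $v(\eps)\leq v(0)+d\eps/2$. Otherwise that bound is trivial.

Set $\Psi(s)=(C(0)-F(s))/s-\frac d2\log(\pi s)$. By \eqref{noise} and \eqref{J}, $0\leq\Psi(s)\leq C(0)/s$. Applying \eqref{chord} on fine partitions of $[a,b]$ gives $F(a)/a-F(b)/b=\int_a^bC(s)s^{-2}\dd s$. By \eqref{identity} this means
$$\Psi(a)-\Psi(b)=\int_a^b\big(v(s)-v(0)-\tfrac d2s\big)s^{-2}\dd s.$$
Take $a=\eps$ and let $b\to\infty$.
\end{proof}

For Gaussian inputs no averaging is needed, in agreement with the interpretation proposed in \cite{dBL}.

\begin{Theorem}\label{gaussian}
If the inputs are nondegenerate Gaussians and $0\leq\eps'<\eps$, then
$$\tfrac d2(\eps-\eps')\leq v(\eps)-v(\eps')\leq d(\eps-\eps').$$
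Neither constant can be improved, and $\Gain_d(\eps)\sim d\eps$ as $\eps\to0$.
\end{Theorem}

\begin{proof}
We may take $P_i=N(0,\Sigma_i)$. Put $t=\eps/2$. On families $B=(B_i)$ of positive definite matrices with $\sum_i\lambda_iB_i=I_d$, define
$$T(B)=\sum_i\lambda_i\Tr(B_i^{-1}\Sigma_i),\qquad L(B)=-\sum_i\lambda_i\log\det B_i.$$
The function $T+tL$ is strictly convex and tends to infinity at the boundary of this bounded set. At its minimizer $B(t)$, Lagrange's rule shows that
\begin{equation}\label{lagrange}
\Sigma=B_i^{-1}\Sigma_iB_i^{-1}+tB_i^{-1}
\end{equation}
does not depend on $i$. The conditional laws $Y|X_i\sim N(B_i^{-1}X_i,tB_i^{-1})$ therefore define a plan with $Y\sim N(0,\Sigma)$. It is optimal by Proposition \ref{dual}(i), with $g_i(y)=y^T(I_d-B_i)y$. Multiplying \eqref{lagrange} by $\lambda_iB_i$, taking traces and summing, we find
$$v(\eps)-\tfrac{d\eps}2=T(B(t)).$$
Let $0<t'<t$, $B=B(t)$ and $B'=B(t')$. Adding the two minimality inequalities gives $L(B)\leq L(B')$, and then $T(B')-T(B)\leq t'(L(B)-L(B'))\leq0$. This proves the lower bound for $\eps'>0$. The case $\eps'=0$ follows because $v$ is continuous at $0$, by \eqref{range}. The upper bound is part of Theorem \ref{bounds}.

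A single input attains the constant $d/2$. For the constant $d$, take $\Sigma_i=\sigma_i^2I_d$, $i=1,2$, with $\sigma_1^2=1/d$ and weights $\lambda,1-\lambda$. By uniqueness $B_i=b_iI_d$ and $\Sigma=sI_d$, and \eqref{lagrange} gives $b_1\geq\sigma_1/\sqrt s$ and $b_2\geq t/s$. With $s_0=\lambda^2\sigma_1^2$, the constraint yields $s-\sqrt{ss_0}\geq(1-\lambda)t$, that is,
$$s-s_0\geq\big(1+\sqrt{s_0/s}\big)(1-\lambda)t.$$
Let $\sigma_2=\eps^2$ and $\eps\to0$. Then $v(0)=d(\lambda\sigma_1+(1-\lambda)\sigma_2)^2=d\,s_0+o(\eps)$, and $s\to s_0$ by \eqref{range}. Thus $v(\eps)-v(0)\geq(1-\lambda-o(1))d\eps$, and $\lambda>0$ is arbitrary.
\end{proof}

\section{Loss of variance.}

For a pair of random vectors, let $\gap(X,W)$ be the largest value of $E(X'\cdot W')$ over all couplings of their laws, minus $E(X\cdot W)$. Consider two inputs with weights $\lambda,1-\lambda$, and put $\bar X=\lambda X_1+(1-\lambda)X_2$ at the optimal regularized plan. We have $C(0)=\lambda(1-\lambda)\W_2^2(P_1,P_2)$ and $C(\eps)=E\|Y-\bar X\|^2+\lambda(1-\lambda)E\|X_1-X_2\|^2$. So \eqref{identity} becomes
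\begin{equation}\label{twoinputs}
v(0)-v(\eps)=E\|Y-\bar X\|^2+2\lambda(1-\lambda)\gap(X_1,X_2)-d\eps.
\end{equation}
We show first that any discrete entropic coupling can be reproduced inside such a problem, by placing the two inputs on very different scales.

\begin{Proposition}\label{embed}
Let $\gamma(x,w)=\alpha(x)\beta(w)e^{x\cdot w}$ be a probability on a product of two finite subsets of $\R^d$, with $\alpha,\beta>0$, and let $\kappa<\gap(\gamma)-d/2$. Then there are two finitely supported inputs, and weights, such that $v(0)-v(\eps)>\kappa\eps$ at $\eps=2$.
\end{Proposition}

\begin{proof}
Fix $\lambda\in(0,1)$ and $R\geq1$. Put $L(y)=\sum_x\alpha(x)e^{x\cdot y}$ and $b(w)=\beta(w)L(w)^\lambda$. We use the optimal plan \eqref{form} given by
$$\alpha_1(Rw/\lambda)=\big(b(w)e^{-R^2\|w\|^2/2}\big)^{1/\lambda},\qquad\alpha_2(x/R)=\alpha(x),$$
and we write $X_1=RW/\lambda$, $X_2=X/R$ and $Y=RW+Z$. With $u_w(y)=b(w)e^{-\|y-Rw\|^2/2}$, the conditional probability of $W=w$ given $Y=y$ is $p_w=u_w^{1/\lambda}/\sum_{w'}u_{w'}^{1/\lambda}$. We also have $e^{\lambda\psi_1-\|y\|^2/2}p_w=u_wp_w^{1-\lambda}$. The joint density of $(X,W,Z)$ is therefore proportional to
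$$b(w)\,e^{-\|z\|^2/2}\,p_w(Rw+z)^{1-\lambda}\,\alpha(x)\,e^{x\cdot(w+z/R)}\,L(w+z/R)^{-\lambda}.$$
As $R\to\infty$ this tends to $\gamma(x,w)e^{-\|z\|^2/2}$. It is dominated by $Ae^{A\|z\|-\|z\|^2/2}$ for some constant $A$, so the law of $(X,W,Z)$ converges to $\gamma\otimes N(0,I_d)$. Now $Y-\bar X=Z-(1-\lambda)X/R$ and $\lambda\gap(X_1,X_2)=\gap(X,W)\to\gap(\gamma)$. By \eqref{twoinputs} and Fatou's lemma,
$$\liminf_{R\to\infty}\big(v(0)-v(2)\big)\geq2(1-\lambda)\gap(\gamma)-d.$$
It remains to take $\lambda$ small.
\end{proof}

The threshold $d/2$ is the limiting value of the gap for regular marginals \cite{MS}. On the line it can be exceeded by marginals supported on geometric progressions, but only by a bounded amount.

\begin{Theorem}\label{line}
If $d=1$, then $v(0)-v(\eps)\leq(1+\log2)\eps$ for all inputs and all $\eps>0$. For every sufficiently small $\eps$ there are two inputs in $[-1,1]$, and weights, with $v(0)-v(\eps)>\eps/20$.
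\end{Theorem}

\begin{proof}
We begin with the example. By Proposition \ref{embed} and scaling, it suffices to find a coupling of the required form with gap larger than $0.55$. Let $p=1/5$ and $c=2\log\frac{1-p}p$. For $m>1$ and $1\leq i,j\leq n$ set
$$x_i=m^i,\quad w_j=-c\,m^{-j-1},\quad\alpha_i=(1-p)^{\mathbf 1\{i>1\}}p^{-i},\quad\beta_j=(1-p)^{\mathbf 1\{j<n\}}p^j.$$
As $m\to\infty$, the entry $\alpha_i\beta_je^{x_iw_j}$ tends to $\alpha_i\beta_j$ if $j\geq i$, to $p$ if $j=i-1$, and to $0$ otherwise. The limit matrix is doubly stochastic, since $\sum_{j\geq i}\beta_j=p^i$ and $\sum_{i\leq j}\alpha_i=p^{-j}$. Let $\gamma_m$ be the probability proportional to $\alpha_i\beta_je^{x_iw_j}$. All products $x_iw_j$ are negative, and those with $j=i-1$ equal $-c$. Thus
$$\limsup_{m\to\infty}E_{\gamma_m}(XW)\leq-cp\,(1-1/n).$$
The marginal weights of $\gamma_m$ tend to $1/n$. For large $m$ the monotone coupling of these marginals charges only pairs with $|i-j|\leq1$, where $|x_iw_j|\leq c$. Its mass on the diagonal, where $x_iw_i=-c/m$, tends to one. Its value of $E(XW)$ therefore tends to zero. So $\liminf_m\gap(\gamma_m)\geq cp(1-1/n)$, and $cp=\frac25\log4>0.55$.

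For the upper bound we may assume, by Proposition \ref{basic} and scaling, that the inputs are finitely supported and $\eps=2$. The optimal plan is then given by \eqref{form}, and $\psi_i'(Y)$ and $\psi_i''(Y)$ are the conditional mean and variance of $X_i$. Let $T_i$ be nondecreasing with $T_i(Y)\sim P_i$, and let $\bar T=\sum_i\lambda_iT_i$. We omit the argument $Y$. Barycenters on the line are obtained by averaging quantile functions, so $C(0)=\sum_i\lambda_iE(T_i-\bar T)^2$. Monotone couplings maximize correlation, so $E(X_i-Y)^2=E(T_i-Y)^2+2\gap(X_i,Y)$. Together these give
\begin{equation}\label{split}
C(2)-C(0)=E(\bar T-Y)^2+2\sum_i\lambda_i\gap(X_i,Y).
\end{equation}

Both $T_i$ and $\psi_i'$ are nondecreasing, hence $E(T_i\psi_i')\geq E(X_i\psi_i')=E(\psi_i')^2$. It follows that
$$E(T_i-\psi_i')^2\leq EX_i^2-E(\psi_i')^2=E\psi_i''.$$
With $a=E\bar\psi''$, Jensen's inequality gives $E(\bar T-\bar\psi')^2\leq a$. Since $q'/q=\bar\psi'-y$, integration by parts gives $E(\bar\psi'-Y)^2=1-a$. Therefore
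$$E(\bar T-Y)^2\leq\big(\sqrt a+\sqrt{1-a}\big)^2\leq2.$$

Next, with $\psi_i^*$ the convex conjugate of $\psi_i$, Fenchel's inequality shows that
$$\gap(X_i,Y)\leq E\big(\psi_i^*(X_i)+\psi_i(Y)-X_iY\big).$$
The function $r_y(x)=\psi_i^*(x)+\psi_i(y)-xy$ is the Cram\'er transform of the law of $X_i$ given $Y=y$. Chernoff's bound on each side of the conditional mean gives $\Pr(r_y(X_i)>u\,|\,Y=y)\leq2e^{-u}$. Hence $\gap(X_i,Y)\leq\int_0^\infty\min(1,2e^{-u})\dd u=1+\log2$. Now \eqref{split} and \eqref{identity} give $v(0)-v(2)\leq2(1+\log2)$.
\end{proof}

In higher dimension the logarithm in \eqref{range} is needed even for a midpoint. The next example adapts Lenz's two orthogonal circles, from the unit distance problem \cite{Erdos}.

\begin{Theorem}\label{two}
Let $d\geq5$. As $\eps\to0$, there are pairs of equally weighted inputs in the unit ball with $v(0)-v(\eps)\geq(\frac1{24}-o(1))\,\eps\log(1/\eps)$.
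\end{Theorem}

\begin{proof}
We first take $\eps=2$. Let $\zeta$ range over the $n$-th roots of unity in $\R^2$, let $m=n^3$, and define $b$ by $m-2b=\frac12\log n$. In $\R^2\times\R^2\times\R\subset\R^d$ consider
$$\mathcal A=\{(\zeta,0,1),\ (0,\zeta,-1)\},\qquad\mathcal B=\{(m\zeta,0,-b),\ (0,m\zeta,b)\}.$$
Use the plan \eqref{form} with $\alpha_1=1$ on $2\mathcal B$ and $\alpha_2=1$ on $\mathcal A$, and write $X_1=2W$, $X_2=X$, $Y=W+Z$. The plan is invariant under rotation of either plane by $2\pi/n$ and under $(u,u',t)\mapsto(u',u,-t)$. So $X$ and $W$ are uniformly distributed.

Fix $w\in\mathcal B$. The product $x\cdot w$ equals $b+\frac12\log n$ at the corresponding point of $\mathcal A$. It is smaller by at least $m(1-\cos\frac{2\pi}n)\geq8n$ at the remaining points of that circle, and it equals $b$ at the $n$ points of the other circle. Matching corresponding points is thus optimal, and \eqref{twoinputs} reads
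$$v(0)-v(2)=E\Big[\|Z-X/2\|^2+\big(b+\tfrac12\log n-X\cdot W\big)\Big]-2d.$$
Both terms in the bracket are nonnegative. If $\|Z\|>\sqrt{\log n}$, the first is at least $(1-o(1))\log n$. Given $(W,Z)$, the law of $X$ is proportional to $e^{x\cdot W+x\cdot Z}$. If $\|Z\|\leq\sqrt{\log n}$, the odds against the other circle are therefore at most
$$n^{-1/2}(1+ne^{-8n})\,e^{2\sqrt{2\log n}}=o(1),$$
and the second term has conditional mean at least $(\frac12-o(1))\log n$. So $v(0)-v(2)\geq(\frac12-o(1))\log n$.

The inputs lie in a ball of radius $3n^3$. For small $\eps$, take $n=\lfloor(5\eps)^{-1/6}\rfloor$ and dilate them by $\sqrt{\eps/2}$.
\end{proof}

\section{The maximal loss.}

We prove now that the lower bound in \eqref{range} has the right leading constant in every dimension $d\geq2$. We will construct inputs for which a $d$-parameter family of $N$-point measures all have the same unregularized cost, while one further $N$-point measure does better by almost $\frac{d\eps}2\log\frac1\eps$. The regularized barycenter gives up this saving in exchange for the entropy obtained by mixing the family. By \eqref{identity}, the saving given up is lost variance. A competition of this kind, between one optimum and many slightly worse solutions, appears in Weed's examples for entropic linear programming \cite{Weed}. Here it has to be produced by the quadratic cost in a fixed dimension.

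The family is obtained by translating $n$ points freely, while $3d$ auxiliary points move so as to preserve the mean and the variance. The next result shows that each step of this motion permutes the slopes of a convex function. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

\begin{Proposition}\label{motion}
Let $d\geq2$, $n\geq1$ and $N=n+3d$. There are distinct points $a_1,\ldots,a_N\in\R^d$ and disjoint open cubes $U_j$ centered at them, with sides parallel to the axes, with the following property. For each $r=1,\ldots,d$ there are a set $\mathcal S_r\supset\{1,\ldots,n\}$ of $n+3$ indices and smooth curves $z_j^r(c)$, defined for small $c\geq0$ with $z_j^r(0)=0$, such that:
\begin{itemize}
\item[(a)] If $j\notin\mathcal S_r$ then $z_j^r=0$. If $j\in\mathcal S_r$ then $z_j^r$ moves along a coordinate axis with nonzero velocity. For a given $j$, different values of $r$ use different axes.
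\item[(b)] The affine functions $\ell_j^{r,c}(y)=\dot z_j^r(c)\cdot\big(y-a_j-z_j^r(c)\big)$ satisfy $\sum_j\ell_j^{r,c}=0$.
\item[(c)] Let $\ell=(\ell_j)_{j\leq N}$ be a family of affine functions, close enough to $\ell^{r,0}$, with $\sum_j\ell_j=0$ and $\ell_j=0$ for $j\notin\mathcal S_r$. Then there are affine functions $A_{\ell,j}$, depending linearly on $\ell$, such that $\psi_\ell=\max_jA_{\ell,j}$ satisfies
$$\psi_\ell=A_{\ell,j}+(\ell_j)_+\quad\text{on }U_j,$$
and the list $(A_{\ell,j}+\ell_j)_{j\leq N}$ is a permutation of $(A_{\ell,j})_{j\leq N}$.
\end{itemize}
\end{Proposition}

\begin{proof}
Let $a_j=(j,\ldots,j)$ for $j\leq n$. Coordinates and basis vectors $e_r$ are indexed modulo $d$. Each $r$ has three auxiliary points of its own. While $r$ is fixed we label them $n+1,n+2,n+3$, and we require
$$\begin{aligned}
a_{n+1}&\in\{y_{r+1}=n+2,\ y_r>n+3\},\\
a_{n+2}&\in\{y_r=n+3,\ y_{r+1}>n+2\},\\
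a_{n+3}&\in\{y_{r+1}=n+1,\ y_r<1\}.
\end{aligned}$$
Define
$$z_j^r=c\,e_r\quad(j\leq n),\qquad z_{n+1}^r=g(c)e_{r+1},\qquad z_{n+2}^r=-nc\,e_r,\qquad z_{n+3}^r=-g(c)e_{r+1},$$
where $g$ is the smooth solution of $2g+2g^2=n(n+5)c-n(n+1)c^2$ with $g(0)=0$. Then $b=g'(0)=n(n+5)/2$ is positive, and (a) holds. Clearly $\sum_jz_j^r=0$, and the equation for $g$ says that $\sum_j\|a_j+z_j^r\|^2$ is constant. Differentiating these two identities gives (b).

At $c=0$ the functions in (b) are $y_r-j$ for $j\leq n$, followed by
$$b(y_{r+1}-n-2),\qquad-n(y_r-n-3),\qquad-b(y_{r+1}-n-1).$$
Their signs at the points indexed by $\mathcal S_r$ are
$$\begin{array}{c|cccc}
&\ell_1\ \cdots\ \ell_n&\ell_{n+1}&\ell_{n+2}&\ell_{n+3}\\ \hline
a_j,\ j\leq n&{+}\cdots{+}\ 0\ {-}\cdots{-}&-&+&+\\
a_{n+1}&{+}\cdots{+}&0&-&-\\
a_{n+2}&{+}\cdots{+}&+&0&-\\
a_{n+3}&{-}\cdots{-}&-&+&0
\end{array}$$
with the zero of the first row in position $j$. Read cyclically from its zero, each row is a block of minus signs followed by a block of plus signs. Let $L_j=\ell_1+\cdots+\ell_j$, so that $L_0=L_{n+3}=0$. Then at $a_j$ the maximum of these partial sums is attained by $L_{j-1}$ and $L_j$ only.

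The gradients of $L_1,\ldots,L_{n+3}$ are distinct, so the set where two of them agree is a finite union of hyperplanes. Those orthogonal to an axis are
$$\{y_r=t\}\ \text{for some }t\in[1,n],\quad\{y_r=n+3\},\quad\{y_{r+1}=n+1\},\quad\{y_{r+1}=n+2\}.$$
None of them is one of the three hyperplanes prescribed for the auxiliary points of an index $r'\neq r$. We can therefore choose the auxiliary points of each $r'$ outside these sets for all $r\neq r'$. Then all the points are distinct, and at each $a_j$ with $j\notin\mathcal S_r$ a single partial sum is maximal.

For a family $\ell$ as in (c), form its partial sums in the same order. Let $A_{\ell,j}=L_{j-1}$ if $j\in\mathcal S_r$. Otherwise let $A_{\ell,j}$ be the partial sum whose index is maximizing at $a_j$ for $\ell^{r,0}$. The strict inequalities found above persist on small cubes $U_j$ and for $\ell$ near $\ell^{r,0}$, which gives the formula for $\psi_\ell$. Adding $\ell_j$ replaces $L_{j-1}$ by $L_j$ for $j\in\mathcal S_r$, and this is a cyclic permutation.
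\end{proof}

\begin{Theorem}\label{main}
If $d\geq2$, then
$$\lim_{\eps\to0}\frac{\Loss_d(\eps)}{\eps\log(1/\eps)}=\frac d2.$$
More precisely, for every $\delta>0$ there is $N$ such that, for all small $\eps$, a loss of at least $(\frac d2-\delta)\eps\log(1/\eps)$ is produced by $O(1/\eps)$ inputs in the unit ball, each with at most $N$ atoms.
\end{Theorem}

\begin{proof}
For centered inputs of variance at most one, $v(0)\leq M\leq1$. The upper bound thus follows from \eqref{range}.

For the lower bound, fix $n$ and the objects of Proposition \ref{motion}. Shrink the cubes so that, on the closure of $U_j$, $a_j$ is the unique nearest point among $a_1,\ldots,a_N$. We use parameters $0<\tau\leq\rho$, where $\rho$ will be small and fixed, and $\tau$ will tend to zero with $\eps$. No implicit constant depends on $\tau$ or $\eps$.

\medskip
\noindent\emph{The inputs.} We start with a continuum of inputs, to be discretized later. For $\ell$ as in (c), let $P_\ell=\frac1N\sum_j\delta_{\nabla A_{\ell,j}}$. Put $w_{jr}=\|\dot z_j^r(0)\|$, and let $\sigma$ be the average of $w_{jr}^2$ over $j\in\mathcal S_r$. In our construction it does not depend on $r$. Define
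$$\tilde\ell_j^r=\ell_j^{r,0}-\tfrac\tau2(\sigma-w_{jr}^2)\quad(j\in\mathcal S_r),\qquad\tilde\ell_j^r=0\quad(j\notin\mathcal S_r).$$
These functions sum to zero over $j$. For small $\rho$, property (c) applies to $\tilde\ell^r$ and to all $\ell^{r,c}$ with $c\leq\rho$. Let $\Lambda$ be the measure on families $\ell$ given by
$$\Lambda=\sum_{r=1}^d\Big(\int_0^\rho\delta_{\ell^{r,c}}\dd c+\tau\,\delta_{\tilde\ell^r}\Big).$$
The inputs $P_\ell$ are weighted by $\Lambda$. The remaining weight $\lambda_0=1-d(\rho+\tau)\geq\frac12$ goes to one more input, which we now define.

For $\theta\in[0,\rho]^d$ let $y_j(\theta)=a_j+\sum_rz_j^r(\theta_r)$, and let $B_j$ be the set of these points. By (a), $B_j$ is a box, possibly degenerate, and $B_j\subset U_j$ for small $\rho$. For $j\leq n$ we have $y_j(\theta)=a_j+\theta$. If $j\in\mathcal S_r$, let $\xi$ be the coordinate of $y-a_j$ in the direction of $\dot z_j^r$, and let $s_{jr}=\|z_j^r(\rho)\|$. A change of variable gives
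$$2\int_0^\rho\big(\ell_j^{r,c}(y)\big)_+\dd c=2\int_0^{s_{jr}}(\xi-s)_+\dd s=\xi^2-\dist^2(\xi,[0,s_{jr}]).$$
The sum of these expressions over $r$ is $\|y-a_j\|^2-\dist^2(y,B_j)$. Hence, on $U_j$,
\begin{equation}\label{sum}
2\int\psi_\ell(y)\dd\Lambda(\ell)=\|y\|^2-\dist^2(y,B_j)+2\tau\sum_r\big(\tilde\ell_j^r(y)\big)_--2H_j(y),
\end{equation}
where $H_j$ is the affine function
$$H_j(y)=a_j\cdot y-\tfrac12\|a_j\|^2-\int A_{\ell,j}(y)\dd\Lambda(\ell)-\tau\sum_r\tilde\ell_j^r(y).$$
Its last two terms have coefficients of size $O(\rho)$, so $\max_iH_i=H_j$ on $U_j$ when $\rho$ is small. We set
$$\psi_0=\lambda_0^{-1}\max_jH_j,\qquad P_0=\frac1N\sum_j\delta_{\nabla H_j/\lambda_0}.$$

\medskip
\noindent\emph{The unregularized cost.} Define
$$G(Q)=\lambda_0\W_2^2(P_0,Q)+\int\W_2^2(P_\ell,Q)\dd\Lambda,\qquad D(y)=\|y\|^2-2\lambda_0\psi_0(y)-2\int\psi_\ell(y)\dd\Lambda.$$
Everywhere $D(y)\geq\min_j\|y-a_j\|^2-O(\rho)(1+\|y\|)$. We now fix $\rho$, small enough for the preceding requirements and so that, for some $c_1>0$,
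\begin{equation}\label{outside}
D(y)\geq c_1(1+\|y\|^2)\qquad\text{outside }\textstyle\bigcup_jU_j.
\end{equation}
On $U_j$, \eqref{sum} gives $D=\dist^2(\cdot,B_j)-2\tau\sum_r(\tilde\ell_j^r)_-$. This is a sum of functions of single coordinates. A coordinate $\xi$ of $y-a_j$ along which $a_j$ does not move contributes $\xi^2$. The coordinate along $\dot z_j^r$ contributes, with $w=w_{jr}$,
$$\phi_{jr}(\xi)=\dist^2(\xi,[0,s_{jr}])-\tau\big(\tau(\sigma-w^2)-2w\xi\big)_+.$$
For $\xi\leq0$ this equals $\min\{\xi^2,(\xi+\tau w)^2-\sigma\tau^2\}$. For $\xi\geq0$ it is at least $-\tau(\tau\sigma-2w\xi)_+$. Therefore
\begin{equation}\label{well}
\min\phi_{jr}=\phi_{jr}(-\tau w)=-\sigma\tau^2,\qquad\phi_{jr}\geq0\ \text{outside an interval of length }O(\tau).
\end{equation}

For convex $\psi$ we have $\|x-y\|^2\geq\|x\|^2-2\psi^*(x)+\|y\|^2-2\psi(y)$, with equality when $x\in\partial\psi(y)$. Applying this to each input and its convex function, we obtain
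\begin{equation}\label{weak}
G(Q)\geq G_0+\int D\dd Q,
\end{equation}
where $G_0$ is finite and does not depend on $Q$. Suppose that $Q=\frac1N\sum_j\delta_{y_j}$ with $y_j\in U_j$. Suppose also that, for each $\ell$ in the support of $\Lambda$, the numbers $\ell_j(y_j)$ are either all nonpositive or all nonnegative. In the first case $\nabla A_{\ell,j}\in\partial\psi_\ell(y_j)$ for every $j$. In the second case $\nabla(A_{\ell,j}+\ell_j)\in\partial\psi_\ell(y_j)$ for every $j$. By (c), both lists of gradients have empirical measure $P_\ell$. Since also $\nabla H_j/\lambda_0\in\partial\psi_0(y_j)$, equality holds in \eqref{weak} for such $Q$.

We use this twice, with $\tau$ small. First let $Q_\theta=\frac1N\sum_j\delta_{y_j(\theta)}$ with $\theta\in[\rho/2,\rho]^d$. For every $j\in\mathcal S_r$, the number $\ell_j^{r,c}(y_j(\theta))$ has the sign of $\theta_r-c$, and $\tilde\ell_j^r(y_j(\theta))\geq0$. Also $D(y_j(\theta))=0$. Next let $Q^*$ be uniform on the points $y_j^*=a_j-\tau\sum_r\dot z_j^r(0)$. All the $\ell_j^{r,c}(y_j^*)$ and $\tilde\ell_j^r(y_j^*)$ are nonpositive, and $D(y_j^*)$ is given by \eqref{well}. We conclude that
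\begin{equation}\label{levels}
G(Q_\theta)=G_0,\qquad G(Q^*)=G_0-\frac{d(n+3)}N\,\sigma\tau^2.
\end{equation}

\medskip
\noindent\emph{Discretization.} Fix $\eta\in(0,1)$ and put
$$\eps'=(1-\eta)\eps,\qquad\sigma\tau^2=\frac{\eps'}2\log\frac1\eps,\qquad\Xi=\frac{d\eps}2\log\frac1\eps.$$
Cut $[0,\rho]$ into $\lceil1/\eps\rceil$ equal intervals, and on each replace $P_{\ell^{r,c}}$ by its value at the left endpoint. This leaves $O(1/\eps)$ inputs, supported in a fixed ball. From now on $V_s,F,C$ and $v$ refer to them. The atoms have moved by $O(\eps)$, so for some constant $c_2$
\begin{equation}\label{round}
|V_0(Q)-G(Q)|\leq c_2\eps\int(1+\|y\|^2)\dd Q.
\end{equation}
Each input has at most $N$ atoms, so $h(Y)-\log N\leq h(Y|X_i)\leq h(Y)$ in every plan. Thus, for $s>0$,
\begin{equation}\label{sandwich}
V_0(Q)-s\,h(Q)\leq V_s(Q)\leq V_0(Q)-s\,h(Q)+s\log N.
\end{equation}

\medskip
\noindent\emph{Estimates of $F$ at $0$, $\eps'$ and $\eps$.} Testing with $Q^*$ in \eqref{levels} and \eqref{round} gives
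\begin{equation}\label{e1}
C(0)=F(0)\leq G_0-(1-\eta)\frac{n+3}N\,\Xi+O(\eps).
\end{equation}

By \eqref{sandwich}, \eqref{round}, \eqref{weak} and the Gibbs variational principle,
$$F(\eps')\geq G_0-\eps'\log\int\exp\Big(-\frac{D(y)-c_2\eps(1+\|y\|^2)}{\eps'}\Big)\dd y.$$
The integral outside the cubes is bounded for small $\eps$, by \eqref{outside}. On $U_j$ the term with $c_2$ contributes a bounded factor, and the rest is a product of $d$ one-dimensional integrals. By \eqref{well}, each of them is at most
$$O(1)+O(\tau)\,e^{\sigma\tau^2/\eps'}=O\big(\sqrt{\log(1/\eps)}\big).$$
Hence
\begin{equation}\label{e2}
F(\eps')\geq G_0-O\big(\eps\log\log(1/\eps)\big).
\end{equation}

Finally let $Q$ be the law of $Y=y_J(\theta)+Z_\eps$, where $J$ and $\theta$ are independent and uniform on $\{1,\ldots,N\}$ and $[\rho/2,\rho]^d$. The functional $G$ is convex, and adding $Z_\eps$ increases it by at most $d\eps/2$. So $G(Q)\leq G_0+d\eps/2$ by \eqref{levels}. Given $J=j$, the entropy of $Y$ is at least that of $\theta$ if $j\leq n$, and at least that of $Z_\eps$ otherwise. Thus
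$$h(Q)\geq\frac nN\,d\log\frac\rho2+\frac{3d}N\,\frac d2\log(\pi e\eps),$$
and \eqref{round} and \eqref{sandwich} give
\begin{equation}\label{e3}
F(\eps)\leq G_0+\frac{3d}N\,\Xi+O(\eps).
\end{equation}

\medskip
\noindent\emph{Conclusion.} Inserting \eqref{e2} and \eqref{e3} in \eqref{chord}, we get
$$C(\eps)\geq\frac{F(\eps')-(1-\eta)F(\eps)}\eta\geq G_0-\Big(\frac{3d}{\eta N}+o(1)\Big)\Xi.$$
Together with \eqref{e1} and \eqref{identity}, this yields
$$v(0)-v(\eps)\geq\Big((1-\eta)\frac{n+3}{n+3d}-\frac{3d}{\eta(n+3d)}-o(1)\Big)\frac{d\eps}2\log\frac1\eps.$$
The constant in parentheses is arbitrarily close to one if $\eta$ is small and then $n$ is large. The inputs lie in a ball of some radius $R$ independent of $\eps$. Carrying out the construction with $R^2\eps$ in place of $\eps$, and dilating by $1/R$, brings them into the unit ball and changes the bound by $O(\eps)$.
\end{proof}

\begin{Remark}\rm
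The inputs in Theorems \ref{line}, \ref{two} and \ref{main} depend on $\eps$. Some such dependence is unavoidable: by the integral inequality in Theorem \ref{bounds}, no fixed family loses variance for all small $\eps$. In Theorem \ref{main} the number of inputs also grows. We do not know the sharp constant for a fixed number of inputs, nor whether a fixed number can produce a logarithmic loss when $2\leq d\leq4$.
\end{Remark}

\end{document}
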